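\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Threshold for Model Selection and Mean Estimation in Random
Multidimensional Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to count the components of a typical
Gaussian mixture with many overlapping components. The dimension $d$ is fixed,
the covariance is $I_d$, the weights are uniform on the simplex, and the $k$
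means are scattered uniformly over a cube, with one mean per volume $\Delta^d$.
No minimum separation is imposed. When
$\log k\,(\log\log k)^2\ll\Delta^{-2}\ll k^{1/d}$, the sample complexity of
distinguishing such a mixture from all mixtures of lower order is
\[
 \exp\Bigl(\frac{c_d+o(1)}{\Delta^2}\Bigr),\qquad
 c_d=4\pi^2\Bigl(\frac{d+1}{V_d}\Bigr)^{2/d},
\]
where $V_d$ is the volume of the unit ball.

The result follows from a phase transition in super-resolution at exactly one
Fourier coefficient per unknown parameter. From the lowest $(1+\eps)(d+1)k$
coefficients of $k$ random point sources, with adversarial errors
$k^{-C(\log\log k)^2}$, a quasi-polynomial-time algorithm recovers the number,
positions and weights of the sources. The lowest $(1-\eps)(d+1)k$ coefficients
are reproduced exactly by a positive measure with fewer atoms. Singular value
thresholding needs the bandwidth of $2^dk$ coefficients, however its frequencies
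are chosen. For $d\ge2$ its sample complexity is therefore the optimal one raised
to the power $4/(d+1)^{2/d}>1$.
\end{abstract}

\noindent\textbf{Keywords:} Gaussian mixture models; model-order selection;
super-resolution; Fourier methods; phase transition.

\section{Introduction}
After whitening, a Gaussian mixture model (GMM) with a known common covariance
takes the form
\begin{equation}\label{eq:gmm}
 P=\sum_{j=1}^k w_j\,\mathcal N(\mu_j,I_d).
\end{equation}
Model selection asks for the order $k$, given $n$ independent samples. The
samples provide noisy values of $y(t)=\sum_jw_je^{\iota\langle\mu_j,t\rangle}$
for $|t|$ up to about $\sqrt{\log n}$. The underlying question is thus how much
bandwidth it takes to count point sources.

Liu and Zhang \cite{LZ1,LZ} count them by thresholding the singular values of a
matrix of values of $y$. In terms of the minimum separation $\Delta_{\min}$, they
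show that order $\Delta_{\min}^{-(4k-4)}$ samples are necessary and that, in
several dimensions, order $\Delta_{\min}^{-(8k-8)}$ suffice. They suggest that
better frequencies could narrow the gap. Gassiat and Naulet \cite{GN} have since
closed it: for $\sqrt k\Delta_{\min}\le1$, a spectral estimator is minimax optimal
up to a factor $e^{O(k)}$. The mixtures that force the exponent $4k-4$ are
collinear. These results leave open the cost of model selection, and the
optimality of thresholding, when the means fill a $d$-dimensional region.

For such mixtures the minimum separation is a poor guide. Among $k$ random points
with typical spacing $\Delta$, the closest two are about $\Delta k^{-1/d}$ apart.
Guarantees that are exponential in $\Delta_{\min}^{-2}$, such as those of
\cite{Qiao}, then lose a power of $k$ in the exponent. In the other direction,
Anderson et al.\ \cite{ABGRV} and Regev and Vijayaraghavan \cite{RV} prove that
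mixtures built on random points can be hard to learn, without locating a sharp
threshold.

The theory of super-resolution has a similar gap. Stable recovery is known under
separation or local sparsity conditions \cite{Don,CF,Moi,FL}, and the role of
geometry within one shrinking cluster is studied in \cite{DB}. For generic
sources and noiseless data, subspace arguments work from about $2^dk$
measurements \cite{JST}, although there are only $(d+1)k$ unknowns. For polynomial
moments, the parameter count does govern generic identifiability \cite{AH,COV}.
Those theorems give no noise tolerance and no efficient algorithm, and they do not
produce \emph{positive} solutions of lower order when there are too few moments.
We obtain all three for Fourier measurements, at the parameter count.

\subsection{Problem Setting}
Fix $d\ge1$ and let $k\to\infty$. Let $u_1,\dots,u_k$ be uniform on $[0,1)^d$,
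which we identify with $\T=\R^d/\Z^d$, and let $a_1,\dots,a_k$ be standard
exponential, all independent. The \textbf{random mixture} with spacing $\Delta$
is \eqref{eq:gmm} with
\begin{equation}\label{eq:model}
 \mu_j=\rho u_j,\qquad \rho=\Delta k^{1/d},\qquad w_j=a_j\Big/\sum_i a_i .
\end{equation}
Its weights have the Dirichlet$(1,\dots,1)$ law. As in \cite{LZ}, we test it
against all mixtures with covariance $I_d$ and fewer than $k$ components, with no
restriction on their means or weights. Our bounds match when
\begin{equation}\label{eq:regime}
 \log k\,(\log\log k)^2\ \ll\ \Delta^{-2}\ \ll\ k^{1/d}.
\end{equation}
The first condition makes nearly polynomial factors in $k$ negligible. The second
makes the cube much wider than the Gaussian tails that the sample can see.

\subsection{Our Contributions}
Define the critical bandwidth and the critical constant by
\[
 m_*=\Bigl(\frac{(d+1)k}{V_d}\Bigr)^{1/d},\qquad
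 \frac{c_d}{\Delta^2}=\Bigl(\frac{2\pi m_*}{\rho}\Bigr)^2 .
\]
The ball of radius $m_*$ contains $(1+o(1))(d+1)k$ integer frequencies. Our main
result is that, under \eqref{eq:regime}, model selection has a sharp threshold at
$\log n=c_d/\Delta^2$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).

For the lower bound, we show that below the bandwidth $m_*$ one atom of a random
measure can be removed, and the others moved, with no change in the Fourier data.
This concerns almost all mixtures in the model, and not a specially built pair.

For the upper bound, we show that above $m_*$ the problem is local. It suffices to
solve small problems, each with polylogarithmically many atoms. The resulting
estimator returns the order, means and weights of the random mixture. On an
arbitrary mixture it overestimates the order only with exponentially small
probability. Its running time is $n^{1+o(1)}$ once
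$\Delta^{-2}\ge(\log k)^{2d+2}$.

Finally, we find the threshold of singular value thresholding, optimized over all
choices of frequencies. It is given by the same formula with $2^d$ in place of
$d+1$. In the plane, thresholding needs $e^{(16\pi+o(1))/\Delta^2}$ samples, while
the optimum is $e^{(12\pi+o(1))/\Delta^2}$.

\subsection{Paper Organization and Notations}
Section~\ref{sec:sel} treats model selection and Section~\ref{sec:mean} treats mean
estimation. The proofs are in the Appendix.

We fix $\eps\in(0,1/4)$ and take $k$ large. Constants $c,C>0$ depend only on
$d,\eps$ and may change from line to line. ``With high probability'' means with
probability tending to one. We write $\nu(h)=\int h\,d\nu$ and
$e_\xi(u)=e^{2\pi\iota\langle\xi,u\rangle}$. The space $\mathcal T_a$ consists of
the real trigonometric polynomials on $\T$ with frequencies $|\xi|\le a$, and
$\|\cdot\|$ is its $L^2$ norm. Thus $\dim\mathcal T_a\sim V_da^d$ and
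$\mathcal T_a\mathcal T_b\subset\mathcal T_{a+b}$. For $h\in\mathcal T_{2m_*}$, the
function $h$ and its first two derivatives are bounded by $k^C\|h\|$. A
\emph{double zero} of $h$ is a point where $h$ and $\nabla h$ vanish. We put
$X=\{u_1,\dots,u_k\}$.

\section{Model Selection and Sample Complexity}\label{sec:sel}

\subsection{A Lower Bound via Removal of One Component}

\begin{theorem}[Removal of an atom]\label{thm:remove}
Let $\nu=\sum_ja_j\delta_{u_j}$ and $m=(1-\eps)m_*$. There is a constant
$\beta>0$ such that, with high probability, some positive measure $\nu'$ with at
most $k-1$ atoms satisfies
\[
 \nu'(e_\xi)=\nu(e_\xi)\quad(\xi\in\Z^d,\ |\xi|\le m),\qquad
 \supp(\nu-\nu')\subset[\beta,1-\beta]^d .
\]
\end{theorem}

The parameter count shows that the atoms can move without changing the data, but
not that they can move far. We construct a flow along such motions and bound its
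divergence. It typically lowers a weight by at least $k^{-5/6}/2$, which is enough
to remove one of the lighter atoms.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:regime} and $\log n\le(1-\eps)c_d/\Delta^2$. With high probability
over the random mixture $P$, there is a mixture $Q$ with covariance $I_d$ and at
most $k-1$ components such that
\[
 \|P^{\otimes n}-Q^{\otimes n}\|_{\mathrm{TV}}\le e^{-c/\Delta^2}.
\]
Hence every test of $P$ against the mixtures of lower order has total error
$1-o(1)$, even if the test knows $P$.
\end{theorem}

\subsection{Fourier Measurements and Local Windows}
We use the Fourier measurements of \cite{LZ},
$\hat y_n(t)=e^{|t|^2/2}n^{-1}\sum_{i=1}^ne^{\iota\langle x_i,t\rangle}$. For every
mixture, Hoeffding's inequality gives \cite[Proposition 2.2]{LZ}
\begin{equation}\label{eq:hoeff}
 \mathbb P\bigl(|\hat y_n(t)-y(t)|\ge\delta\bigr)
 \le4\exp\bigl(-n\delta^2e^{-|t|^2}/4\bigr).
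\end{equation}
At $t=2\pi\xi/\rho$ we have $y(t)=\nu(e_\xi)$, where $\nu$ is the mixing
distribution scaled by $1/\rho$ and wrapped onto $\T$. We use the integer
frequencies $|\xi|\le(1+3\eps)m_*$ and the spaces
\[
 \mathcal P=\mathcal T_{\eps m_*},\qquad
 \mathcal H=\mathcal T_{(1+\eps)m_*},\qquad
 \mathcal V=\mathcal T_{(1+2\eps)m_*}.
\]
With a large constant $C_1$, chosen in the proof of Theorem~\ref{thm:alg}, set
\begin{gather*}
 \kappa=\log k\,\log\log k,\quad \Lambda=C_1\kappa,\quad
 R=\lceil(d+3)\log_2\log k\rceil,\quad \tau_r=e^{-(r+2)\Lambda},\\
 \delta=\tau_R^2,\quad \ell=\lceil\log(1/\delta)\rceil,\quad
 M=\lfloor\eps m_*/(4\sqrt d\,\ell)\rfloor,\quad n_g=\lceil(3/\eps)^d\rceil,\\
 B=2n_g(d+1)(R+2),\quad \gamma=\bigl(1+\tfrac1{4B}\bigr)^{-1},\quad
 I=\lceil50B\log k\rceil .
\end{gather*}
The noise tolerance will be $\delta=k^{-\Theta((\log\log k)^2)}$.

Divide $[0,1)^d$ into $M^d$ equal cubes, called \textbf{tiles}. For a tile $z$, let
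$W_i=W_i(z)$ be the block of $(2i+1)^d$ tiles of $\T$ centered at $z$. Let
$F\in\mathcal P$ be the kernel of Lemma~\ref{lem:kernel}. For a union $W$ of tiles,
the \textbf{window} $\psi_W=\mathbf 1_W*F\in\mathcal P$ takes values in $[0,1]$ and
satisfies
\begin{equation}\label{eq:window}
 \psi_W\ge2^{-d-1}\text{ on }W,\qquad
 \psi_W\le\delta\text{ on every tile that does not touch }W.
\end{equation}

\subsection{Signal Strength Analysis}
The first estimate says that values and gradients can be interpolated stably at
random nodes, all the way up to the parameter count.

\begin{proposition}[Interpolation at random nodes]\label{prop:interp}
With high probability, the following hold.
\begin{itemize}
\item[(i)] We have $\min_ja_j\ge k^{-2}$ and $\sum_ja_j\le2k$. The points of $X$
are at least $k^{-3}$ from one another and from the tile boundaries. Each tile
contains at most $C\ell^d$ of them.
\item[(ii)] Any values and gradients of size at most one on $X$ are attained by
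some $h\in\mathcal H$ with $\|h\|\le e^{C\kappa}$.
\item[(iii)] For every set $Y\subset\T$ of at most $k$ points, some
$h\in\mathcal H$ with $\|h\|\le1$ has double zeros on $X$ and satisfies
$|h(b)|\ge e^{-C\kappa}\dist(b,X)^2$ for all $b\in Y$.
\item[(iv)] The set $X$ splits into $n_g$ groups such that, on each group, any
values of size at most one are attained by some $p\in\mathcal P$ with
$\|p\|\le e^{C\kappa}$.
\end{itemize}
\end{proposition}

The second estimate limits what a competing measure can do. For $\Gamma\subset X$,
let $\mathcal V^\Gamma$ be the subspace of $\mathcal V$ with double zeros on
$X\setminus\Gamma$. For a finite set $Y$, let $q(Y,t)$ count the singular values
above $t$ of the evaluation map $\mathcal V^\emptyset\to\R^Y$.

\begin{proposition}[Stable parameter count]\label{prop:count}
With high probability, the following holds for every block $W=W_i(z)$ with
$i\le I$, every $\eta=e^\kappa\tau_r^2$ with $r\le R$, every nonempty
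$\Gamma\subset X\cap W$, and every positive measure $\sigma$ of mass at most $2k$
on a set $Y$ of at most $k$ points. If
\begin{equation}\label{eq:imitate}
 \Bigl|\sum_{u_j\in\Gamma}a_j\psi_W(u_j)h(u_j)-\sigma(h)\Bigr|\le\eta\|h\|
 \qquad(h\in\mathcal V^\Gamma),
\end{equation}
then
\begin{equation}\label{eq:count}
 \Lambda\,q(Y,\eta e^\Lambda)\le C_0\kappa\,(|\Gamma|+|Y|)
 +(d+1)(|Y|-|\Gamma|)\log(1/\eta).
\end{equation}
The constant $C_0$ does not depend on $C_1$.
\end{proposition}

\begin{remark}
Proposition~\ref{prop:count} is a quantitative form of the argument, based on
Terracini's lemma, that two decompositions of a generic tensor span the same
tangent space \cite{CC,COV}. Its proof is a volume estimate in the spirit of
quantitative Sard theorems \cite{YC}. The concentration step in
Proposition~\ref{prop:interp} is a variant of Talagrand's inequality for two
biased product measures \cite[Section 2.3]{Tal}.
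\end{remark}

\subsection{Algorithms and Theoretical Results}

\subsubsection{A local counting algorithm}
Around each tile we look for the sparsest fit to the data, discounting distant
atoms. The cost of a finite set $Y$ is
\[
 \omega_z(Y)=\sum_{i=0}^I\gamma^i\,|Y\cap W_i(z)| .
\]
Note that $\sum_z\omega_z(Y)=\Omega|Y|$, where $\Omega=\sum_{i=0}^I\gamma^i(2i+1)^d$.

A \textbf{candidate} at $z$ is a positive measure on $W_I(z)$ of mass at most one,
with at most $(C_2\ell)^d$ atoms per tile, weights in $\delta\Z$, and positions on a
fixed grid of mesh between $\delta/2$ and $\delta$. Here $C_2$ is a large integer
constant.

\paragraph{Algorithm 1 (Model selection and mean estimation).}
The input consists of numbers $\hat\nu(e_\xi)$ for $|\xi|\le(1+3\eps)m_*$. Extend
$\hat\nu$ linearly.
\begin{enumerate}
\item Call a candidate $\nu'$ at $z$ \emph{feasible} if
$|\nu'(\psi_{z'}e_\xi)-\hat\nu(\psi_{z'}e_\xi)|\le k^2\delta$ for all tiles
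$z'\subset W_{I-1}(z)$ and all $|\xi|\le(1+2\eps)m_*$.
\item For each $z$, find by enumeration a feasible $\nu_z$ that minimizes
$\omega_z(\supp\nu_z)$. If there is none, put $\nu_z=0$.
\item Output $\hat k=\bigl\lceil\Omega^{-1}\sum_z\omega_z(\supp\nu_z)\bigr\rceil$ and
the measure $\sum_z\nu_z|_z$.
\end{enumerate}

\begin{theorem}[Recovery at the parameter count]\label{thm:alg}
Let $\nu$ be a finitely supported probability measure on $\T$, and suppose that
$|\hat\nu(e_\xi)-\nu(e_\xi)|\le\delta$ for all $|\xi|\le(1+3\eps)m_*$.
\begin{itemize}
\item[(a)] Always $\hat k\le|\supp\nu|$.
\item[(b)] With high probability, the following holds for every nonempty
$A\subset X$ and all such errors. If $\nu$ is proportional to
$\sum_{u_j\in A}a_j\delta_{u_j}$, then $\hat k=|A|$, and the output measure has $|A|$
atoms whose positions and weights are correct to within $\delta^{1/3}$.
\end{itemize}
\end{theorem}

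By (b), the algorithm uses $k$ only as an upper bound on the order, and an
adversary may delete any of the sources. Theorems~\ref{thm:remove}
and~\ref{thm:alg} together give the phase transition at $(d+1)k$ coefficients.
The noise tolerance is optimal up to the factor $(\log\log k)^2$ in the exponent,
since errors of size $2/k$ can hide the lightest atom.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\Delta>0$ be arbitrary, let
\begin{equation}\label{eq:n}
 n\ge k\,\delta^{-2}\exp\bigl((1+3\eps)^2c_d/\Delta^2\bigr),
\end{equation}
and run Algorithm 1 on $\hat\nu(e_\xi)=\hat y_n(2\pi\xi/\rho)$. For every finite
mixture with covariance $I_d$, the probability that $\hat k$ exceeds its order is
at most $e^{-ck}$. With high probability over the random mixture, $\hat k=k$ with
probability at least $1-e^{-ck}$.
\end{theorem}

Under \eqref{eq:regime} we have $k\delta^{-2}=e^{o(1/\Delta^2)}$. Since $\eps$ is
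arbitrary, this matches Theorem~\ref{thm:lower}.

\paragraph{Computational complexity.}
The measurements cost $O(nk)$ operations. There are at most $k$ tiles, each with
$\exp(O(\ell^{d+1}I^d))$ candidates. The total number of arithmetic operations is
\[
 O(nk)+\exp\bigl((\log k)^{2d+1+o(1)}\bigr).
\]
Under \eqref{eq:n}, this is $n^{1+o(1)}$ when $\Delta^{-2}\ge(\log k)^{2d+2}$.

\subsubsection{The limit of singular value thresholding}
Given frequency vectors $t_1,\dots,t_L$ and translations $v_1,\dots,v_{L'}$, let
$\mathbf Y=[y(t_l+v_{l'})]$ and $T_{\max}=\max|t_l+v_{l'}|$. The Fourier covariance
matrix of \cite{LZ} is $\mathbf Y\mathbf Y^*/L'$. Thresholding rests on
$\sigma_k(\mathbf Y)$ exceeding the noise level. By \eqref{eq:hoeff}, that level
for a single entry is $\eps_n=e^{T_{\max}^2/2}/\sqrt n$.

\begin{proposition}\label{prop:spectral}
Assume \eqref{eq:regime} and let $c_d'=4\pi^2(2^d/V_d)^{2/d}$.
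\begin{itemize}
\item[(a)] If $\log n\le(1-\eps)c_d'/\Delta^2$, then
$\sigma_k(\mathbf Y)\le\sqrt{LL'}\,e^{-c/\Delta^2}\eps_n$ for all choices of
$t_l,v_{l'}$ and every mixture with means in $[0,\rho]^d$.
\item[(b)] If $\log n\ge(1+\eps)c_d'/\Delta^2$, then there are $O(k)$ frequency and
translation vectors for which thresholding recovers the order of the random
mixture with high probability.
\end{itemize}
\end{proposition}

In case (a), for matrices of polynomial size, the $k$-th singular value is below
even the noise level of one entry. The ratio $c_d'/c_d=4/(d+1)^{2/d}$ equals $1$
for $d=1$ and $4/3$ for $d=2$, and it tends to $4$ as $d\to\infty$.

\section{Mean Estimation}\label{sec:mean}
The same threshold governs accurate estimation of all the means.

\begin{theorem}\label{thm:mean}
Under \eqref{eq:n}, with high probability, Algorithm 1 recovers every mean of the
random mixture to within $\rho\delta^{1/3}$ and every weight to within
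$\delta^{1/3}$. In the setting of Theorem~\ref{thm:lower}, with high probability,
no estimator of the set of means has Hausdorff error less than $\rho k^{-3}/4$ with
probability at least $2/3$ under both $P$ and $Q$.
\end{theorem}

\begin{remark}
Our results are asymptotic, and Algorithm 1 is not meant for practical use. The
weights are random, and equal weights are not covered. We do not treat the sharp
threshold outside \eqref{eq:regime}. Whether Theorem~\ref{thm:alg} holds with
polynomial time and polynomially small noise remains open.
\end{remark}

\appendix
\section{Proofs of Propositions and Theorems}

\subsection{Proof of Theorem \ref{thm:remove}}
\begin{proof}
\textbf{Step 0 (Movable and pinned atoms).}
Choose a constant $\alpha>0$ so small that, with
$k_1=\lfloor(1-3\alpha)k\rfloor$,
\begin{equation}\label{eq:slack}
 \dim\mathcal T_{(1+\alpha)m}\le(1-\alpha)(d+1)k_1 .
\end{equation}
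For small $\beta$ there are smooth probability densities $f\le2$, supported in
$[2\beta,1-2\beta]^d$, and $g$, supported in $[2\beta,1/\beta]$, with
$(1-\alpha)g(a)f(u)\le e^{-a}$. Apply rejection sampling separately to the first
$\lfloor\alpha k\rfloor$ atoms and to the rest. With high probability this selects
two independent i.i.d.\ families:
\begin{itemize}
\item $k_2=\lfloor\alpha k/3\rfloor$ \emph{pinned} atoms, with positions $x_j\sim f$
and independent standard exponential weights $c_j$;
\item $k_1$ \emph{movable} atoms, relabeled $(a_i,u_i)$, with density $g(a)f(u)$.
\end{itemize}
The remaining atoms will not be changed.

Fix $\zeta>0$. All estimates below are uniform in $\zeta$. For $h\in\mathcal T_m$
put $J_ih=(h(u_i),\nabla h(u_i)/m)$, and define
\[
 K(x)=\max_{h\ne0}\frac{h(x)^2}{\sum_{i\le k_1}|J_ih|^2+\zeta^2\|h\|^2}.
\]
Let $K_i\ge K$ be the same function with the $i$-th term omitted.

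\textbf{Step 1 (Many movable atoms are redundant).}
The function $K_i$ is the diagonal of a reproducing kernel on $\mathcal T_m$. It is
thus a positive element of $\mathcal T_{2m}$, and it is independent of $u_i$. On a
coordinate line with parameter $s$,
\[
 |K_i'/K_i|\le4\pi m+2\pi\sum_\lambda|e^{2\pi\iota s}-\lambda|^{-1},
\]
where $\lambda$ runs over at most $4m$ roots. The set where some denominator is
below $k^{-2}$ has measure $O(1/k)$. Off that set, the right side has integral
$O(m\log k)$. Hence, with probability $1-O(1/\log k)$,
\[
 |\nabla K_i(u_i)|\le m\log^2k\cdot K_i(u_i).
\]
Call $i$ \emph{regular} in this case.

Suppose that $i$ is regular and $K_i(u_i)>\log^5k$. The maximizer $h$ for
$K_i(u_i)$, normalized by $h(u_i)=1$, satisfies
$\nabla h(u_i)=\nabla K_i(u_i)/(2K_i(u_i))$ and
$\sum_{i'\ne i}|J_{i'}h|^2\le\log^{-5}k$. Multiply it by
\[
 b_0+\sum_{l=1}^db_l\frac m{2\pi D}\sin2\pi D(u-u_i)_l,\qquad
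 D=\lfloor\alpha m\rfloor .
\]
With coefficients $b_l=O(\log^2k)$ we can make $J_i$ of the product equal to any
unit vector. Its other jets $J_{i'}$ then have total squared norm $O(1/\log k)$.
So all $d+1$ coordinate vectors of block $i$ lie within $o(1)$ of the space
\[
 E=\{(J_{i'}h)_{i'\le k_1}:h\in\mathcal T_{(1+\alpha)m}\}\subset\R^{(d+1)k_1}.
\]
The squared norms of the projections onto $E$ of all coordinate vectors sum to
$\dim E$. By \eqref{eq:slack}, there are at most $(1-\alpha+o(1))k_1$ such $i$.
Markov's inequality bounds the number of irregular indices. Hence, with
probability $1-O(1/\log k)$,
\begin{equation}\label{eq:N0}
 N_0:=\#\{i:K_i(u_i)\le\log^5k\}\ge\alpha k_1/4 .
\end{equation}

\textbf{Step 2 (Many pinned weights can vary).}
Let $\pi_0$ and $\pi_i\le\pi_0$ be the $f$-measures of $\{K\le\log^5k\}$ and
$\{K_i\le\log^5k\}$. Since $u_i$ is independent of $K_i$,
\[
 \E\bigl[N_0\mathbf 1\{\pi_0\le1/\log k\}\bigr]
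 \le\sum_i\E\bigl[\pi_i\mathbf 1\{\pi_i\le1/\log k\}\bigr]\le k_1/\log k .
\]
With \eqref{eq:N0}, this gives $\mathbb P(\pi_0\le1/\log k)=O(1/\log k)$. By
Chebyshev's inequality, with probability $1-O(1/\log k)$, at least
$k_2/(2\log k)$ pinned atoms satisfy $K(x_j)\le\log^5k$.

Let $v(u)$ list the values at $u$ of an orthonormal basis of $\mathcal T_m$. Form
the matrix $\mathcal M$ whose columns are the $v(u_i)$, indexed by $(i,0)$; the
$\partial_lv(u_i)/m$, indexed by $(i,l)$; the $v(x_j)$, indexed by $j$; and the
columns of $\zeta\,\mathrm{Id}$. Let $\Pi$ be the orthogonal projection onto
$\ker\mathcal M$. It does not depend on any weight. By duality, $K(x_j)$ is the
least squared norm of a coefficient vector expressing $v(x_j)$ through the columns
that do not belong to pinned atoms. Hence $\Pi_{jj}\ge1/(1+K(x_j))$, and with
probability $1-O(1/\log k)$,
\begin{equation}\label{eq:trace}
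 \sum_j\Pi_{jj}\ge k/\log^7k .
\end{equation}

\textbf{Step 3 (Flows that preserve the data).}
Fix the pinned positions. For each pinned index $j$, define a vector field $Z^j$ on
the states $\theta=(a_i,u_i)_{i\le k_1}$ by
\[
 \dot a_i=-\Pi_{(i,0),j},\qquad \dot u_{i,l}=-\Pi_{(i,l),j}/(ma_i).
\]
Let the pinned weights evolve by $\dot c_{j'}=-\Pi_{j'j}$. Since
$\mathcal M\Pi=0$, the vector $\sum_ia_iv(u_i)+\sum_{j'}c_{j'}v(x_{j'})$ moves with
speed at most $\zeta$. The entries of $\Pi$ are at most one in absolute value. So,
up to time $t_0=k^{-2/3}$, the flow $\Phi^j_t$ exists, the $a_i$ stay above $\beta$,
and the $u_i$ stay in $[\beta,1-\beta]^d$.

Let $f_0=\prod_ig(a_i)f(u_i)$, $\phi_j=f_0\Pi_{jj}$ and
$D_j=\int|\operatorname{div}(\phi_jZ^j)|\,d\theta$. We claim that
\begin{equation}\label{eq:div}
 \sum_jD_j\le Ck^{3/2}.
\end{equation}
For each of the $(d+1)k_1$ state coordinates $r$, the vector
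$\chi_r=(\Pi_{jj}\Pi_{rj})_j$ has Euclidean norm at most one. Also
$\int|\partial_rf_0|\le C$. By Cauchy--Schwarz in $j$, the terms in which
$\partial_r$ falls on $f_0$ contribute at most $C\sqrt k$ for each $r$. The only
other terms have $r=(i,l)$ with $l\ge1$, and each such $r$ contributes at most
\[
 \frac{C\sqrt k}{m}\int f_0\,|\partial_r\chi_r|\,d\theta .
\]
When only $u_{i,l}$ varies, $\mathcal M\mathcal M^{\mathrm T}=G_0+UU^{\mathrm T}$.
Here $G_0$ is fixed and positive definite, and $U$ has $d+1$ columns whose entries
have degree at most $m$. Apply the Woodbury formula to
$\Pi=\mathrm{Id}-\mathcal M^{\mathrm T}(\mathcal M\mathcal M^{\mathrm T})^{-1}\mathcal M$.
It shows that the entries of $\Pi$ are ratios of trigonometric polynomials of degree
$O(m)$, with common denominator $\det(\mathrm{Id}+U^{\mathrm T}G_0^{-1}U)$.
Lemma~\ref{lem:length} now gives $\int_0^1|\partial_r\chi_r|\,du_{i,l}\le Cm$. As
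$f\le2$, this proves \eqref{eq:div}.

\textbf{Step 4 (A weight reaches zero).}
For measurable $S\subset\supp f_0$ and $t\le t_0$, Liouville's formula gives
\[
 \int_{\Phi^j_tS}\phi_j-\int_S\phi_j
 =\int_0^t\!\!\int_{\Phi^j_sS}\operatorname{div}(\phi_jZ^j)\,d\theta\,ds\ge-t_0D_j .
\]
Take $S=\{\theta\in\supp f_0:\Pi_{jj}(\Phi^j_t\theta)\le k^{-1/6}\}$. Then
$\int_S\phi_j\le k^{-1/6}+t_0D_j$. Call $j$ \emph{slow} if
\[
 \int_0^{t_0}\Pi_{jj}(\Phi^j_t\theta)\,dt\le k^{-5/6}/2 .
\]
For a slow index, the integrand is at most $k^{-1/6}$ for at least half of the
time. Averaging over $t$ and using \eqref{eq:div},
\[
 \E\sum_{j\text{ slow}}\Pi_{jj}\le2\sum_j(k^{-1/6}+t_0D_j)\le Ck^{5/6}.
\]
By \eqref{eq:trace}, with probability $1-O(1/\log k)$ at least $k/(2\log^7k)$
indices are not slow. Slowness does not depend on the pinned weights. So, with the
same probability bound, one of these indices has $c_j\le k^{-5/6}/2$. Run its flow
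until the first pinned weight vanishes, which happens before $t_0$. The result is a
positive measure with at most $k-1$ atoms. It agrees with $\nu$ outside
$[\beta,1-\beta]^d$, and its data vector is within $\zeta$ of that of $\nu$.

The events that such a measure exists decrease as $\zeta\downarrow0$, and each has
probability at least $1-C/\log k$. The same is true of their intersection. The masses
are bounded because $1\in\mathcal T_m$, so a weak limit gives $\nu'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Apply Theorem~\ref{thm:remove} with $m=(1-\eps/4)m_*$. The measures $\nu$ and $\nu'$
have equal mass. Let $Q$ be obtained from $\nu'$ as $P$ is from $\nu$, and let $p,q$
be the densities. Write $\mathsf C=[0,\rho]^d$. Let $g_1$ equal the
$\rho$-periodization of $p-q$ on $\mathsf C$ and vanish elsewhere, and put
$g_2=p-q-g_1$.

The mixing distributions differ only at distance at least $\beta\rho$ from the
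complement of $\mathsf C$. Hence
\[
 \int|g_2|\le2\int_{\R^d\setminus\mathsf C}|p-q|\le Ce^{-\beta^2\rho^2/2}.
\]
The Fourier coefficients of the periodization vanish for $|\xi|\le m$. Since
$\rho\ge1$, Parseval's identity gives
\[
 \int g_1^2\le4\rho^{-d}\sum_{|\xi|>m}e^{-4\pi^2|\xi|^2/\rho^2}
 \le Ce^{-(1-\eps/4)4\pi^2m^2/\rho^2}\le Ce^{-(1-3\eps/4)c_d/\Delta^2}.
\]
With high probability, all $w_j\ge k^{-3}/2$, and every point of $\mathsf C$ is within
$C\Delta(\log k)^{1/d}\le C\sqrt{\log k}$ of a mean. Then $p\ge k^{-C}$ on
$\mathsf C$. Pointwise,
\[
 (\sqrt p-\sqrt q)^2\le\min\{|p-q|,(p-q)^2/p\}\le4g_1^2/p+2|g_2| .
\]
By \eqref{eq:regime}, $\rho^2\gg\Delta^{-2}\gg\log k$. Thus
$H^2:=\int(\sqrt p-\sqrt q)^2\le e^{-(1-3\eps/4-o(1))c_d/\Delta^2}$. The total
variation distance between the product measures is at most $\sqrt{nH^2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:interp}}
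\begin{proof}
Part (i) follows from union and Chernoff bounds, since $M\le k$ and
$k/M^d\asymp\ell^d\gg\log k$. For the rest, we first show that with high
probability, for every $j$,
\begin{equation}\label{eq:hj}
 \text{some }h_j\in\mathcal T_{(1+3\eps/4)m_*}\text{ has double zeros on }
 X\setminus\{u_j\},\quad h_j(u_j)=1,\quad\|h_j\|\le e^{C\kappa}.
\end{equation}
By translation invariance, it suffices to prove this with failure probability
$O(k^{-2})$ when $u_j=0$ and the other points form a uniform sample $X'$ of size
$k-1$.

\textbf{Step 1 (Success with constant probability).}
Let $\mathcal T'=\mathcal T_{(1+\eps/2)m_*}$ and $N=\dim\mathcal T'$. Call a finite set
\emph{good} if some $h\in\mathcal T'$ has double zeros on it, $h(0)=1$ and
$\|h\|\le1$. The empty set is good, and subsets of good sets are good. Choose a
constant $\beta\in(0,1)$ with $(d+1)(1+3\beta)k\le(1-\beta)N$.

If $|Y|\le(1+3\beta)k$, the functions in $\mathcal T'$ with double zeros on $Y$ form a
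space of dimension at least $\beta N$. Let $K_Y=\sum_ig_i^2$ for an orthonormal
basis $(g_i)$ of this space. Then $K_Y\le N$ and $\int K_Y\ge\beta N$, so $K_Y\ge1$ on
a set of measure at least $\beta/2$. If $K_Y(0)\ge1$, the function
$\sum_ig_i(0)g_i/K_Y(0)$ shows that $Y$ is good.

Take $4k$ slots and fill each independently, with probability
$p'=(1+2\beta)/4$, by a uniform point. The resulting set has a translation invariant
law, and with high probability it has at most $(1+3\beta)k$ points. It is therefore
good with probability at least $\beta/4$.

\textbf{Step 2 (Few points have to be deleted).}
Let $G(Y)$ be the least number of points whose deletion makes $Y$ good. Adding a
point increases $G$ by $0$ or $1$. Lemma~\ref{lem:sprinkle}, with $p=(1+\beta)/4$ and
$\vartheta=p'/p$, gives $\E_p\vartheta^G\le4/\beta$. At filling probability $p$, at
least $k$ slots are filled with probability at least $1/2$. By monotonicity,
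$\E\vartheta^{G(X')}\le8/\beta$. Hence $G(X')\le J:=C\log k$ with probability at least
$1-k^{-2}$.

\textbf{Step 3 (Restoring the deleted points).}
Represent a deleted point $x$ in $[-\frac12,\frac12]^d$, and choose $l$ with
$|x_l|=\|x\|_\infty$. Put
$D=\min\{\lfloor\eps m_*/(4J)\rfloor,\lfloor1/(2|x_l|)\rfloor\}$. The factor
\[
 \sin^2\bigl(\pi D(u-x)_l\bigr)\big/\sin^2(\pi Dx_l)\in\mathcal T_D
\]
has a double zero at $x$ and equals one at $0$. It is bounded by $CJ^2b(x)^2$, where
$b(x)=\max\{1,(m_*\|x\|_\infty)^{-1}\}$. Moreover,
\[
 \E\prod_{x\in X'}b(x)^{1/2}\le(1+Cm_*^{-d})^k\le C,
\]
so $\prod_{x\in X'}b(x)\le k^4$ with probability $1-O(k^{-2})$. Multiply the function
given by the good subset by these factors, of which there are at most $J$. The degree
increases by at most $\eps m_*/4$, and the norm is at most
$(CJ^2)^Jk^8\le e^{C\kappa}$. This proves \eqref{eq:hj}.

\textbf{Step 4 (Consequences).}
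Multiplying $h_j$ by $b_0+\sum_lb_l\sin2\pi(u-u_j)_l$ produces any value and gradient
of size at most one at $u_j$, with $|b_l|\le e^{C\kappa}$. Summing over $j$ gives
(ii). Applying (ii) separately to $n_g$ groups of nearly equal size gives (iv).

For (iii), let $f_j$ be the product just constructed with value one and gradient zero
at $u_j$. Put $s_j(u)=\sum_l\sin^2\pi(u-u_j)_l$. For $b\notin X$, the function
\[
 1-\sum_jf_j\cdot\bigl(1-s_j/s_j(b)\bigr)\in\mathcal H
\]
has double zeros on $X$, equals one at $b$, and has norm at most
$e^{C\kappa}\dist(b,X)^{-2}$. Now take a standard Gaussian element $h$ of the subspace
of $\mathcal H$ with double zeros on $X$. The standard deviation of $h(b)$ is at least
$e^{-C\kappa}\dist(b,X)^2$. With probability at least $3/4$, every $|h(b)|$ with
$b\in Y$ is at least $1/(4k)$ times its standard deviation. With probability at least
$1/2$, $\|h\|^2\le2\dim\mathcal H$. Normalizing an outcome with both properties gives
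(iii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:count}}
\begin{proof}
We bound the probability that the conclusions of Proposition~\ref{prop:interp} hold
and the assertion fails. Fix $W$, $\eta$, the indices of $\Gamma$, and integers
$s'\ge q\ge0$ such that \eqref{eq:count} fails when $|Y|=s'$ and
$q(Y,\eta e^\Lambda)=q$. Put $s=|\Gamma|$. Condition on the atoms outside $\Gamma$,
which fixes the space $\mathcal V^\Gamma$.

\textbf{Step 1 (Parameters).}
Let $x=(\alpha_j,u_j)_{u_j\in\Gamma}$, where $\alpha_j=a_j\psi_W(u_j)$. On the event
$\Gamma\subset W$, its density is at most $C^s$ by \eqref{eq:window}. Let $x'$ list
the weights and positions of $\sigma$. These two vectors have dimensions
$n_1=(d+1)s$ and $n_2=(d+1)s'$. Let $\Psi(x,x')$ list the values of
$\sum_j\alpha_jh(u_j)-\sigma(h)$ on an orthonormal basis of $\mathcal V^\Gamma$. Then
\eqref{eq:imitate} says that $|\Psi|\le\eta$.

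The adjoint of $D_x\Psi$ is $h\mapsto(h(u_j),\alpha_j\nabla h(u_j))_{u_j\in\Gamma}$,
and its kernel is $\mathcal V^\emptyset$. By Proposition~\ref{prop:interp}(i,ii), its
$n_1$ singular values are at least $e^{-C\kappa}$. Let $E$ be the set of $x$, with
$0<\alpha_j\le2k$, that have this last property and admit an allowed $x'$ with
$|\Psi|\le\eta$ and $q(Y,\eta e^\Lambda)=q$. The set $E$ is semialgebraic in the
weights and in the sines and cosines of the positions. It suffices to bound its
volume.

\textbf{Step 2 (Thickening).}
Take $x\in E$ and a corresponding $x'$. Move each coordinate of $x'$ by at most
$k^{-C}\eta$. For large $C$ we retain $|\Psi|\le2\eta$, and the evaluation map
$\mathcal V^\emptyset\to\R^{s'}$ retains $q$ singular values above $\eta e^\Lambda/2$.
Up to sign, this map is the restriction to $\mathcal V^\emptyset$ of the adjoint
derivative of $\Psi$ in the weights of $\sigma$.

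For the splitting $(\mathcal V^\emptyset)^\perp\oplus\mathcal V^\emptyset$ of
$\mathcal V^\Gamma$, the adjoint of $D\Psi$ is block triangular. So, with $r=n_1+q$,
the product of the $r$ largest singular values of $D\Psi$ is at least
$e^{-C\kappa s}(\eta e^\Lambda/2)^q$. There are at most $k^{Cr}$ minors of order $r$,
and $r\le C(s+s')$. Hence one of them has absolute value at least
\[
 \lambda:=e^{-C\kappa(s+s')}(\eta e^\Lambda)^q .
\]
Let $\mathcal Z$ be the set of $(x,x')$, with weights in $[-3k,3k]$, at which
$|\Psi|\le2\eta$ and some minor of order $r$ is at least $\lambda$ in absolute value.
By Fubini's theorem,
\[
 \vol\mathcal Z\ge(k^{-C}\eta)^{n_2}\vol E .
\]

\textbf{Step 3 (Volume of $\mathcal Z$).}
Choose the $r$ components of $\Psi$ and the $r$ variables of a minor, and freeze the
other variables. The resulting map takes each value at most $k^{Cr}$ times at points
where its Jacobian is nonzero. To see this, replace each angle by its sine and
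cosine and add the equation of the circle. This gives a square system of at most
$2r$ polynomial equations of degree at most $Ck$. By B\'ezout's theorem, the number
of its nonsingular solutions is at most the product of the degrees.

By the area formula, the part of the slice where $|\Psi|\le2\eta$ and this minor is at
least $\lambda$ in absolute value has volume at most $k^{Cr}(4\eta)^r/\lambda$.
Integrating over the frozen variables and summing over the minors gives
$\vol\mathcal Z\le k^{C(s+s')}\eta^r/\lambda$. Therefore
\[
 \vol E\le\exp\bigl(C\kappa(s+s')+(n_2-n_1)\log(1/\eta)-q\Lambda\bigr).
\]

\textbf{Step 4 (Union bound).}
Since \eqref{eq:count} fails, $\mathbb P(x\in E,\ \Gamma\subset W)\le e^{-\kappa(s+s')}$
if $C_0$ is large. There are at most $k^s$ choices of $\Gamma$ and $k^C$ choices of
$(W,\eta,s',q)$. As $s\ge1$ and $\kappa\gg\log k$, the total probability is $o(1)$.
\end{proof}

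\subsection{Proof of Theorem \ref{thm:alg}}
\begin{proof}
\textbf{Step 1 (The count is never too large).}
Each test function $\psi_{z'}e_\xi$ is bounded by one and has frequencies at most
$2m_*$. By Bernstein's inequality, its directional derivatives of order $D$ are at
most $(4\pi m_*)^D$. On a tile, its Taylor polynomial of degree $D-1$ thus has error
at most $(C\ell)^D/D!$. This is at most $\delta$ for $D=C_2\ell$ with $C_2$ large.

Restrict $\nu$ to $W_I(z)$. By Carath\'eodory's theorem, we can keep at most $D^d$ of
its atoms in each tile, with new positive weights, without changing the integrals
over that tile of polynomials of degree below $D$. Then round the weights down, and
move each atom to a nearest grid point in its own tile. By \eqref{eq:window} and the
bounds above, each tested integral changes by at most $Ck\delta$ in total. The data
error contributes another $Ck\delta$. The result is a feasible candidate, and so
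\begin{equation}\label{eq:opt}
 \omega_z(\supp\nu_z)\le\omega_z(\supp\nu).
\end{equation}
Summing over $z$ proves (a).

\textbf{Step 2 (Matching at several scales).}
For (b), work on the events of Propositions~\ref{prop:interp} and~\ref{prop:count}.
The constants $C$ below do not depend on $C_1$. Fix $z$. Multiply $\nu$ and $\nu_z$ by
$\sum_{u_j\in A}a_j\in[k^{-2},2k]$, and call the results
$\nu=\sum_{u_j\in A}a_j\delta_{u_j}$ and $\nu'$. By feasibility, for every union of
tiles $W\subset W_{I-1}$,
\begin{equation}\label{eq:feas}
 |(\nu-\nu')(\psi_Wh)|\le k^C\delta\|h\|\qquad(h\in\mathcal V).
\end{equation}

For each $u_j\in A\cap W_I$, fix a nearest atom $b_j$ of $\nu'$, if there is one. At
level $r\in\{0,\dots,R\}$, we say that $u_j$ is \emph{matched} with \emph{partner}
$b_j$ if $|b_j-u_j|\le\tau_r$. By Proposition~\ref{prop:interp}(i), partners are
distinct, and each lies in the same tile as its $u_j$. Let $\Gamma_r$ be the set of
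unmatched points of $A\cap W_I$, and let $Y_r$ be the set of atoms of $\nu'$ that are
not partners. Matched pairs cancel in \eqref{eq:opt}, so
\begin{equation}\label{eq:balance}
 \omega_z(Y_r)\le\omega_z(\Gamma_r)=:S_r .
\end{equation}
We will bound $S_0$ in terms of $S_R$, and $S_R$ in terms of $S_0$. Let
$h_j\in\mathcal H$ be as in \eqref{eq:hj}.

\textbf{Step 3 (From a fine scale to the next coarser one).}
Fix $1\le r\le R$ and $0\le i<I$. Put $\psi=\psi_{W_i}$, $\Gamma=\Gamma_r\cap W_i$ and
$Y=Y_r\cap W_{i+1}$. We claim that
\begin{equation}\label{eq:step}
 |\Gamma_{r-1}\cap W_i|\le\tfrac1{10}(|\Gamma|+|Y|)+B_r(|Y|-|\Gamma|),
\end{equation}
where $\eta=e^\kappa\tau_r^2$ and $B_r=n_g(d+1)\log(1/\eta)/\Lambda\in[0,B]$. Since
$\Gamma_{r-1}\subset\Gamma_r$, we may assume that $\Gamma\ne\emptyset$.

Use $h\in\mathcal V^\Gamma$ in \eqref{eq:feas}. At every partner,
$|h|\le k^C\tau_r^2\|h\|$, and outside $W_{i+1}$ we have $\psi\le\delta\le\tau_r^2$.
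Hence \eqref{eq:imitate} holds for $\sigma=\psi\nu'|_Y$. Consequently,
$q=q(Y,\eta e^\Lambda)$ satisfies \eqref{eq:count}.

Let $Y'$ consist of the points of $Y$ farther than $\tau_{r-1}$ from $X$. Take $h$ from
Proposition~\ref{prop:interp}(iii) for $Y'$. For $p\in\mathcal P$ we have
$ph\in\mathcal V^\emptyset$. Let $U$ consist of those $p$ for which $ph$ is orthogonal
to the $q$ leading right singular vectors of the evaluation map on $Y$. Then $U$ has
codimension at most $q$ in $\mathcal P$, and every unit vector $p\in U$ satisfies
\[
 |p(b)|\le\frac{k^C\eta e^\Lambda}{e^{-C\kappa}\tau_{r-1}^2}\le e^{C\kappa-\Lambda}
 \qquad(b\in Y').
\]

Let $u_j\in\Gamma_{r-1}\cap W_i$, and apply \eqref{eq:feas} to $ph_j$. We have
$\nu(\psi ph_j)=a_j\psi(u_j)p(u_j)$. Each atom of $\nu'$ is of one of three kinds:
\begin{itemize}
\item it lies outside $W_{i+1}$, where $\psi\le\delta$;
\item it lies within $\tau_{r-1}$ of a point of $X$. That point is not $u_j$, so
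$|h_j|\le e^{C\kappa}\tau_{r-1}$ at the atom;
\item it lies in $Y'$, where $|p|\le e^{C\kappa-\Lambda}$.
\end{itemize}
Since $a_j\psi(u_j)\ge ck^{-2}$, we conclude that $|p(u_j)|\le e^{C\kappa-\Lambda}$.

Suppose that $|\Gamma_{r-1}\cap W_i|>n_gq$. Then $q+1$ of these points lie in one group
of Proposition~\ref{prop:interp}(iv). Their Lagrange functions in $\mathcal P$ span a
space of dimension $q+1$, which contains a unit vector $p\in U$. As these functions
have norm at most $e^{C\kappa}$, we have $|p|\ge e^{-C\kappa}$ at one of the $q+1$
points. This is a contradiction when $C_1$ is large. Hence
$|\Gamma_{r-1}\cap W_i|\le n_gq$, and \eqref{eq:count} gives \eqref{eq:step} if also
$C_1\ge10n_gC_0$.

Multiply \eqref{eq:step} by $\gamma^i$ and sum over $i<I$. By \eqref{eq:balance},
$\sum_{i<I}\gamma^i|Y_r\cap W_{i+1}|\le S_r/\gamma$. The terms with $i=I$ in $S_r$ and
$S_{r-1}$ are at most $k\gamma^I\le k^{-9}$. Thus
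\[
 S_{r-1}\le\Bigl(\frac{1+\gamma^{-1}}{10}+B(\gamma^{-1}-1)\Bigr)S_r+(B+1)k^{-9}
 \le\tfrac12S_r+(B+1)k^{-9}.
\]
Iterating,
\begin{equation}\label{eq:down}
 S_0\le2^{-R}S_R+k^{-8}.
\end{equation}

\textbf{Step 4 (From a coarse scale to the next finer one).}
Call a tile \emph{clean at level $r$} if it contains no point of $\Gamma_r\cup Y_r$.
Suppose that $z'\subset W_{I-1}$ and all its neighbors are clean at level $r$. Let
$u_j\in A\cap z'$, and let its partner $b_j$ have weight $a_j'$. Apply \eqref{eq:feas}
with $W=z'$ and $h=h_j$. Every atom of $\nu'$ is a partner or lies where
$\psi_{z'}\le\delta$. Using \eqref{eq:window}, we obtain
\begin{equation}\label{eq:weights}
 |a_j'-a_j|\le e^{C\kappa}\tau_r .
\end{equation}
In particular, $a_j'\psi_{z'}(b_j)\ge ck^{-2}$. Next, take $h$ from
Proposition~\ref{prop:interp}(ii) with $h(u_j)=0$, with $\nabla h(u_j)$ any unit
vector, and with double zeros on the rest of $X$. Then \eqref{eq:feas} gives
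\[
 |b_j-u_j|\le e^{C\kappa}\tau_r^2\le\tau_{r+1}.
\]
So if $r<R$, the tile $z'$ is clean at level $r+1$.

By induction, every point of $\Gamma_R\cap W_{I-R}$ is within $R$ tiles of a point of
$\Gamma_0\cup Y_0$. A single point $i\le I$ tiles away from $z$ has cost between
$\gamma^i$ and $(I+1)\gamma^i$, and $\gamma^{-R}\le2$. At most $C(2R+1)^d\ell^d$ points of
$X$ lie within $R$ tiles of any given point. The points of $X$ outside $W_{I-R}$ have
total cost at most $k^{-8}$. With \eqref{eq:balance}, these facts give
\begin{equation}\label{eq:up}
 S_R\le CI(2R+1)^d\ell^dS_0+k^{-8}\le(\log k)^{d+2}S_0+k^{-8}.
\end{equation}

\textbf{Step 5 (Conclusion).}
Since $2^R\ge(\log k)^{d+3}$, inequalities \eqref{eq:down} and \eqref{eq:up} imply
$S_R\le k^{-7}$. Therefore $\omega_z(\supp\nu_z)\ge\omega_z(A)-k^{-7}$. There are at
most $k$ tiles, so summing over $z$ and using (a) gives $\hat k=|A|$.

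A point in $W_1(z)$ has cost at least $\gamma$. By \eqref{eq:balance}, the tile $z$ and
its neighbors are therefore clean at level $R$. The atoms of $\nu_z$ in $z$ are thus in
bijection with $A\cap z$, with position errors at most $\tau_R=\delta^{1/2}$. By
\eqref{eq:weights}, the errors in the normalized weights are at most
$e^{C\kappa}\delta^{1/2}\le\delta^{1/3}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:mean}}
\begin{proof}
The algorithm uses $O(k)$ frequencies, all with $|t|^2\le(1+3\eps)^2c_d/\Delta^2$. By
\eqref{eq:hoeff} and \eqref{eq:n}, all the errors are at most $\delta$ with probability
at least $1-Cke^{-k/4}$, whatever the mixture. Wrapping onto $\T$ cannot increase the
number of atoms. Theorem~\ref{thm:alg} now gives Theorem~\ref{thm:upper}. It also
gives the first part of Theorem~\ref{thm:mean}, since each estimated atom lies in the
same tile of $[0,1)^d$ as the true one.

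For the second part, suppose that an estimator succeeds under both $P$ and $Q$. By
Theorem~\ref{thm:lower}, some sample makes it close to both sets of means. Then every
mean of $P$ is at distance less than $\rho k^{-3}/2$ from a mean of $Q$. The $k$ means
of $P$ are at least $\rho k^{-3}$ apart, so $Q$ has at least $k$ components. This is a
contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:spectral}}
\begin{proof}
\textbf{Part (a).}
If $T_{\max}^2\ge(1-\eps/2)c_d'/\Delta^2$, then $\eps_n\ge e^{c/\Delta^2}$, and the
claim follows from $|y|\le1$. Otherwise we use a dimension count of Landau type
\cite{Lan}. Let $m'=2(k/V_d)^{1/d}$, let $\beta>0$ be a small constant, and put
$\rho'=\rho/(1-2\beta)$ and $r=\beta m'$. Translating the means does not change the
singular values, so assume that they lie in $\rho'[\beta,1-\beta]^d$.

Consider the closed $r$-neighborhoods of $\{\rho't_l/2\pi\}$ and
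$\{\rho'v_{l'}/2\pi\}$. For small $\beta$, their Minkowski sum lies in a ball of
radius less than $m'$, which has volume less than $2^dk$. The Brunn--Minkowski
inequality, $\vol(S+S')^{1/d}\ge\vol(S)^{1/d}+\vol(S')^{1/d}$, shows that one of them,
say the first, has volume less than $k$. So the set $\Xi$ of integer points within
$r-\sqrt d$ of $\{\rho't_l/2\pi\}$ has fewer than $k$ elements.

Lemma~\ref{lem:kernel}, with its first parameter $\lceil1/\beta\rceil$ and its second
of order $r$, gives a kernel $F\in\mathcal T_{r/2}$ with mass at most $e^{-cr}$ outside
$(-\beta,\beta)^d$. Write $\rho't_l/2\pi=\xi+\alpha$ with $\xi\in\Z^d$ and
$\|\alpha\|_\infty\le1/2$. Convolve $F$ with the periodic extension of
$e_\alpha|_{[0,1)^d}$. On $[\beta,1-\beta]^d$ the result is
$c_\alpha e_\alpha+O(e^{-cr})$, where
$c_\alpha=\int_{(-\beta,\beta)^d}Fe_{-\alpha}$ has modulus at least $1/2$. Thus, on this
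cube, $e_{\xi+\alpha}$ is within $Ce^{-cr}$ of the span of the $e_{\xi'}$ with
$\xi'\in\Xi$.

It follows that $\mathbf Y$ is entrywise within $Ce^{-cr}$ of a matrix of rank less
than $k$. Hence $\sigma_k(\mathbf Y)\le C\sqrt{LL'}e^{-cr}$. Since
$r\asymp k^{1/d}\gg\Delta^{-2}$ and $\eps_n\ge e^{-C/\Delta^2}$, the claim follows.

\textbf{Part (b).}
The proof of \eqref{eq:hj} applies unchanged to simple zeros, with $d+1$ replaced by
$1$ in the dimension count and in $m_*$. Let both $t_l$ and $v_{l'}$ run over the
vectors $2\pi\xi/\rho$ with $|\xi|\le(1+\eps/4)(k/V_d)^{1/d}$. The resulting Lagrange
functions give a left inverse of $\mathcal A=[e_\xi(u_j)]$ of norm at most
$e^{C\kappa}$. Since $\mathbf Y=\mathcal A\operatorname{diag}(w)\mathcal A^{\mathrm T}$,
it has rank $k$ and $\sigma_k(\mathbf Y)\ge e^{-C\kappa}$. By \eqref{eq:hoeff}, with
high probability the empirical matrix differs from $\mathbf Y$ by at most
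$e^{-c/\Delta^2}$ in operator norm. As $\Delta^{-2}\gg\kappa$, Weyl's inequality shows
that exactly $k$ of its singular values exceed $e^{-C\kappa}/2$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:sprinkle}
Let $G$ be a bounded measurable function of finitely many slots, each of which is
empty or holds a point of $\T$. Suppose that filling an empty slot always increases $G$
by an amount in $[0,1]$. Let $\E_p$ denote expectation when the slots are filled
independently, with probability $p$, by uniform points. If $0<p<p'\le1$ and
$\vartheta=p'/p$, then
\[
 \E_p\vartheta^G\cdot\E_{p'}\vartheta^{-G}\le1 .
\]
\end{lemma}
\begin{proof}
For one slot, let $t\in[1,\vartheta]$ be the random factor by which filling it
multiplies $\vartheta^G$. The product equals
\[
 \bigl(1+p\,\E(t-1)\bigr)\Bigl(1-p'\,\E\frac{t-1}t\Bigr),
\]
which is at most one because $p'/t\ge p$. In general, define $G'$ on the other slots by
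letting $\vartheta^{G'}$ be the $p$-average of $\vartheta^G$ over the last slot. Then $G'$
satisfies the same hypothesis. By the one-slot case, $\vartheta^{-G'}$ is at least the
$p'$-average of $\vartheta^{-G}$ over the last slot. Induction completes the proof.
\end{proof}

\begin{lemma}\label{lem:kernel}
For all integers $M,\ell\ge1$ there is a nonnegative
$F\in\mathcal T_{4\sqrt dM\ell}$, even in each coordinate, with $\int F=1$ and
$\int_{\|u\|_\infty\ge1/(2M)}F\le8dM\ell\,16^{-\ell}$.
\end{lemma}
\begin{proof}
The function $F_1(s)=\bigl(\sin(4\pi Ms)/(4M\sin\pi s)\bigr)^{2\ell}$ is a nonnegative
trigonometric polynomial of degree less than $4M\ell$. Hence
$1=F_1(0)\le8M\ell\int F_1$. For $1/(2M)\le|s|\le1/2$ we have $F_1(s)\le16^{-\ell}$.
Take the normalized product of $d$ copies.
\end{proof}

\begin{lemma}\label{lem:length}
Let $\chi$ map $\R/\Z$ into the unit ball of a Euclidean space of any finite dimension.
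Suppose that its coordinates are ratios of trigonometric polynomials of degree at most
$D$, with a common positive denominator. Then $\int_0^1|\chi'|\le4\pi D$.
\end{lemma}
\begin{proof}
The spherical curve $\tilde\chi=(1,\chi)/|(1,\chi)|$ has speed at least $|\chi'|/2$. By
Crofton's formula \cite{EK}, its length is $\pi$ times the expected number of zeros of
$\langle g,\tilde\chi\rangle$, where $g$ is a standard Gaussian vector. Almost surely
there are at most $2D$ zeros.
\end{proof}

\end{document}
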